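\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\mcS}{\mathcal S}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcE}{\mathcal E}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Simple Strategy Iteration Has Polynomial Smoothed Complexity on All Discounted Turn-Based Deterministic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simple strategy iteration with Dantzig's rule is strongly polynomial on turn-based deterministic forward games, but can be exponential once the two players share a cycle. We prove that the unmodified method has polynomial smoothed complexity on every turn-based deterministic game with a uniform discount factor, with a bound independent of that factor. Suppose that the game has $n$ states, $m$ actions and costs in $[-W,W]$, and that the costs on a set $B$ of actions are independent with densities at most $\phi$. If $B$ meets every cycle, the expected number of iterations is $\tO(n^{10}m^2|B|\phi W)$, even when the initial strategy and the tie breaking are chosen after the costs are drawn. If the initial strategy and a tie-breaking order are fixed beforehand, it suffices that $B$ meets the cycles inside the strongly connected components shared by both players. The expected number of iterations is then $\mathrm{poly}(n,m)(1+|B|\phi W)$, and strong polynomiality on forward games is the case $B=\emptyset$. Both results rest on a worst-case fact: every run splits into a strongly polynomial number of intervals, in each of which the value of a state stays fixed once that state has been on a cycle.
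\end{abstract}

\section{Introduction}

In a Turn-Based Deterministic Game (TBDG), two players move a token along the edges of a directed graph. One minimizes the total discounted cost and the other maximizes it. These games are the deterministic, perfect-information case of Shapley's stochastic games \cite{shapley}, and with one player they are deterministic Markov decision processes (MDPs). Their counterpart of the simplex method is \emph{simple strategy iteration}: the minimizer pivots in an action of most negative reduced cost, and the maximizer replies optimally. This paper asks how long that method runs when the graph is arbitrary and the discount factor may be arbitrarily close to one.

\begin{defi}[{\bf TBDG}]
A TBDG has a set $\mcS=\mcS^1\sqcup\mcS^2$ of $n\ge2$ states, a set $\mcA$ of $m$ actions, a cost vector $c\in\rr^m$ and a discount factor $\gamma\in(0,1)$. An action $a=(s,t)$ leads from its tail $s$ to its head $t$. Loops and parallel actions are allowed, and every state is the tail of some action. Player $i$ controls the set $\mcA^i$ of actions with tail in $\mcS^i$. A play $a_0,a_1,\dots$ costs $\sum_j\gamma^jc_{a_j}$. Player 1 minimizes and Player 2 maximizes.
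\end{defi}

\begin{defi}[{\bf Strategies and values}]
A strategy selects one action at each state of a player. A profile $\pi=(\sigma,\tau)$ has one strategy for each player, and $v^\pi_s$ is the cost of its play from $s$. An optimal counter strategy against $\sigma$ is a strategy $\tau$ maximizing all coordinates of $v^{(\sigma,\tau)}$; the resulting vector is $v^\sigma$. The value of the game is the coordinatewise minimum $v^*=\min_\sigma v^\sigma$. A profile $\pi$ is optimal if $v^\pi=v^*$.
\end{defi}

Throughout, cycles are simple directed cycles. Every play of a profile follows a path and then repeats a cycle.

\begin{defi}[{\bf Mixed components}]
A cycle or a strongly connected component (SCC) is \emph{mixed} if it contains states of both players. A \emph{forward game} \cite{msy} is a TBDG with no mixed cycle, or equivalently with no mixed SCC.
\end{defi}

We use the bounded-density model of smoothed analysis \cite{bv}, with only some of the costs random.

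\begin{defi}[{\bf Perturbed costs}]\label{def:pert}
Fix the graph, the discount factor and a set $B\subseteq\mcA$. The costs are \emph{$(B,\phi,W)$-perturbed} if they all lie in $[-W,W]$, those outside $B$ are fixed, and those in $B$ are independent random variables with densities at most $\phi$. If $B=\emptyset$ we take $\phi=0$. Otherwise $\phi W\ge1/2$ automatically.
\end{defi}

\subsection{Literature and background}

For a fixed discount factor, the simplex method with Dantzig's rule and policy iteration are strongly polynomial on MDPs \cite{ye}. The same holds on turn-based stochastic games for strategy iteration \cite{hmz} and its single-switch form \cite{jwy}. All these bounds grow with $1/(1-\gamma)$. Post and Ye \cite{py} removed this dependence for Dantzig's rule on deterministic MDPs, and Hansen, Kaplan and Zwick \cite{hkz} sharpened their bound. The rule matters: Howard's rule, which switches at all improvable states, is exponential on deterministic games \cite{friedmann} and even on deterministic MDPs \cite{zy}.

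Mei, Sun and Ye \cite{msy} carried the Post--Ye argument over to forward games. There, a cycle closed by a pivot belongs to Player 1 alone, so it survives the reply and yields a large improvement. On a general graph, Player 2 can cancel the cycle. Mei \cite{mei} used this to prove an exponential lower bound for simple strategy iteration, and Qiao and Yao \cite{qy} gave an exponential lower bound that also covers a modified simplex rule. The worst case of the method is therefore settled. Deterministic games have recently been shown to be solvable in polynomially many arithmetic operations by other means, based on fixed-point computations; see \cite[Theorem 2]{lxf} and, for mean payoffs, \cite{comin}. Those results give no bound for reduced-cost pivoting.

This leaves the question that Spielman and Teng \cite{st} asked for the simplex method: do the long runs survive a small random change of the data? For stochastic MDPs they do, for several forms of policy iteration, as Christ and Yannakakis showed \cite{cy}. For deterministic games, Loff and Skomra designed a policy-iteration algorithm that is polynomial with high probability when every cost receives Gaussian noise. They proved this first for ergodic graphs \cite{ls24} and then for all graphs \cite{ls26}. Asadi, Chatterjee and Luo \cite{acl} also give smoothed polynomial algorithms for these games. The Loff--Skomra algorithm solves games with increasing auxiliary discount factors, so that the bounds in $1/(1-\gamma)$ can be applied. This does not control a run at the given discount factor. To our knowledge, no discount-independent smoothed bound was known for simple strategy iteration itself.

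Our contributions are the following. The notation $\tO$ hides powers of $\log m$, and no bound depends on $\gamma$.
\begin{itemize}
\item For arbitrary costs in $[-W,W]$, at most $\tO(n^6m(1+W/\eps))$ pivots of Player 1 in a whole run have reduced cost at most $-\eps$ (Theorem~\ref{thm:det}).
\item If the costs are $(B,\phi,W)$-perturbed and $B$ meets every cycle, the expected length of the \emph{longest} run is $\tO(n^{10}m^2|B|\phi W)$ (Theorem~\ref{thm:main}). It is enough that $B$ meets the cycles of an optimal profile. The proof also covers multi-switch rules that only use reduced costs within a polynomial factor of the most negative one.
\item If the initial strategy and a tie-breaking order are fixed in advance, $B$ need only meet the cycles inside mixed SCCs. The expected number of iterations is then $\tO(n^8m^2+n^{15}m^3|B|\phi W)$ (Theorem~\ref{thm:scc}). For $B=\emptyset$ this recovers the strong polynomiality proved in \cite{msy}, with a larger exponent.
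\end{itemize}
We have not tried to optimize the exponents.

Two ideas drive the proofs. First, the improvement from a new cycle, central to \cite{py,msy}, can be collected late. If a switched state \emph{ever} lies on a cycle of a later profile, the improvement has occurred by then, whatever Player 2 did in between. This needs no assumption on the graph. Second, relative values are monotone functions of a single parameter, which one random cost on an optimal cycle randomizes, and a bounded monotone function has small increments on average. Exposing one cost at a time is standard \cite{bv,ls24}. Our argument, however, does not isolate a unique optimum, which is why the costs outside $B$ may contain arbitrary ties and near-ties.

Subsection~\ref{sec:prelim} collects the basic facts. Section~\ref{sec:alg} proves the first two results, Section~\ref{sec:scc} proves the third, and Section~\ref{sec:summary} concludes.

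\subsection{Preliminaries}\label{sec:prelim}

Put $\eta=1-\gamma$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate. For $v\in\rr^n$, the \emph{reduced cost} of $a=(s,t)$ is
\[
r_a(v)=c_a+\gamma v_t-v_s .
\]
The Bellman operator $F$ sets $F(v)_s$ to the minimum (if $s\in\mcS^1$) or maximum (if $s\in\mcS^2$) of $c_a+\gamma v_t$ over the actions $a=(s,t)$. An \emph{$\eps$-solution} is a vector $v$ with $\|F(v)-v\|_\infty\le\eps$.

We also use \emph{stopped games}, in which play ends on reaching a set $D$, with a prescribed terminal value $y_t$ at each $t\in D$. In that case $F(v)_t=y_t$ on $D$. The following facts are standard; see \cite{shapley,hmz}.

\begin{prop}\label{prop:basic}
In every TBDG the following hold. Parts (iv) and (v) also hold in stopped games.
\begin{enumerate}[label=(\roman*)]
\item If $a_0,a_1,\dots$ is the play of $\pi$ from $s$, then $v^\pi_s-v_s=\sum_j\gamma^jr_{a_j}(v)$ for every $v$.
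\item For every cycle $C$ and every $v$, $\sum_{a\in C}r_a(v)=\sum_{a\in C}c_a-\eta\sum_{s\in C}v_s$.
\item We have $r_a(v^\pi)=0$ for $a\in\pi$, and $r_a(v^\sigma)\le0$ for $a\in\mcA^2$.
\item $F$ is a monotone $\gamma$-contraction with fixed point $v^*$. Hence $v\le F(v)$ implies $v\le v^*$, $v\ge F(v)$ implies $v\ge v^*$, and every $\eps$-solution is within $\eps/\eta$ of $v^*$. The value is nondecreasing in the costs and terminal values. Raising each terminal value by at most $\xi$ raises it by at most $\xi$. A profile $\pi$ is optimal exactly when $r_a(v^\pi)\ge0$ on $\mcA^1$ and $r_a(v^\pi)\le0$ on $\mcA^2$.
\item Suppose that $\|c\|_\infty\le W$ and all terminal values have magnitude at most $W/\eta$. If the play of $\pi$ from $s$ visits $t$, then $|v^\pi_s-v^\pi_t|\le2nW$.
\end{enumerate}
\end{prop}

For (v), note that $\eta\|v^\pi\|_\infty\le W$, so an action $a=(s,t)$ of $\pi$ has $|v^\pi_s-v^\pi_t|=|c_a-\eta v^\pi_t|\le2W$.

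\begin{prop}[\cite{py}]\label{prop:py}
From any initial policy, the simplex method with Dantzig's rule solves a deterministic MDP with a uniform discount factor in $O(n^3m^2\log^2n)$ pivots.
\end{prop}

The \emph{scale} of $x>0$ is the number $\eps\in\{2^j:j\in\mathbb Z\}$ with $\eps/2<x\le\eps$. We show that the quantities in a game occupy few scales. Part (ii) below is a variant of a lemma of Goemans that appears in Radzik's work \cite{radzik}. Let $\mcF$ be the set of linear forms
\[
f(c)=\sum_{a\in\mcA}\sum_{j=0}^{2n}z_{a,j}\gamma^jc_a,\qquad z\text{ integral},\quad\|z\|_1\le12n .
\]
With $p=m(2n+1)$ we have $|\mcF|\le(2p+1)^{12n}$, so $\log|\mcF|=O(n\log m)$.

\begin{lemma}\label{lem:scales}
\begin{enumerate}[label=(\roman*)]
\item Every reduced cost $r_a(v^\pi)$ and every difference $v^\pi_s-v^{\pi'}_s$ equals $f(c)/\kappa$ for some $f\in\mcF$ and $\kappa\in[\eta^2,n^2\eta^2]$.
\item For every $c\in\rr^m$, the nonzero numbers $|f(c)|$, $f\in\mcF$, have $O(nm\log m)$ different scales.
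\end{enumerate}
\end{lemma}

\begin{proof}
(i) If the play from $s$ has a path of length $i$ and a cycle of length $\ell$, then $i+\ell\le n$ and
\[
(1-\gamma^\ell)v^\pi_s=\sum_{j<i}(\gamma^j-\gamma^{j+\ell})c_{a_j}+\sum_{j=i}^{i+\ell-1}\gamma^jc_{a_j}.
\]
Each quantity in (i) involves two plays, with cycle lengths $\ell$ and $\ell'$. Multiplying it by $\kappa=(1-\gamma^\ell)(1-\gamma^{\ell'})$ gives a form with exponents at most $2n$ and $\|z\|_1\le8n+4$.

(ii) List the scales that occur, keep every second one, and choose a form for each scale kept. Among the resulting $q$ numbers $|f(c)|$, each exceeds twice the next. The subset sums of the numbers $f(c)$ are therefore distinct, and so are the subset sums of the coefficient vectors $z$. The latter are integer vectors in $[-12nq,12nq]^p$. Thus $2^q\le(24nq+1)^p$, which gives $q=O(p\log(pn))$.
\end{proof}

\section{Simple strategy iteration and its smoothed complexity}\label{sec:alg}

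For a strategy $\sigma$ of Player 1, let $\Delta(\sigma)=\max_{a\in\mcA^1}(-r_a(v^\sigma))\ge0$, taken to be $0$ if $\mcA^1$ is empty. The following is the method of \cite{jwy,msy}.

\begin{algorithm}[H]
\caption{Simple strategy iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A strategy $\sigma_0$ of Player 1. Set $k=0$.
\STATE Compute an optimal counter strategy $\tau_k$ against $\sigma_k$. Put $\pi_k=(\sigma_k,\tau_k)$, $v^k=v^{\sigma_k}$ and $\Delta_k=\Delta(\sigma_k)$.
\STATE If $\Delta_k=0$, return $\pi_k$.
\STATE Obtain $\sigma_{k+1}$ by switching to one action $a\in\mcA^1$ with $r_a(v^k)=-\Delta_k$. Increase $k$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Iteration $k$ is the passage from $\sigma_k$ to $\sigma_{k+1}$. By Proposition~\ref{prop:py}, each of our iteration bounds becomes a bound on the total number of simplex pivots after multiplication by $O(n^3m^2\log^2n)$.
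\end{rem}

We analyze a larger family of runs.

\begin{defi}[{\bf $\theta$-greedy run}]
Let $0<\theta\le1$. In a \emph{$\theta$-greedy run}, Step 3 may switch at any nonempty set of states, provided that every new action has $r_a(v^k)\le-\theta\Delta_k$.
\end{defi}

Every run of Algorithm~\ref{alg} is $1$-greedy. We begin with the usual monotonicity.

\begin{lemma}\label{lem:mono}
In a $\theta$-greedy run,
\begin{equation}\label{eq:gap}
v^k-\Delta_k\le F(v^k)\le v^k,\qquad 0\le v^k-v^*\le\Delta_k/\eta .
\end{equation}
Moreover $v^{k+1}\le v^k$, and $v^{k+1}_s\le v^k_s-\theta\Delta_k$ at each state $s$ switched in iteration $k$. In particular, a run has fewer than $m^n$ iterations.
\end{lemma}

\begin{proof}
The inequalities \eqref{eq:gap} follow from Proposition~\ref{prop:basic}(iii) and (iv). Every action of $\pi_{k+1}$ has $r_a(v^k)\le0$, and the new actions of Player 1 have $r_a(v^k)\le-\theta\Delta_k$. Proposition~\ref{prop:basic}(i) gives the two decreases. Hence no strategy is repeated.
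\end{proof}

\subsection{Improvement with a delayed cycle}

We measure progress by
\[
\Phi_k=\eta\sum_{s\in\mcS}(v^k_s-v^*_s).
\]
By Lemma~\ref{lem:mono}, this is nonincreasing and $\Phi_k\le n\Delta_k$. The next lemma takes the place of the new-cycle lemma of \cite{py,msy}. Its cycle may be mixed, and may be completed by Player 2 long after the switch.

\begin{lemma}\label{lem:delay}
Let $k<l$. If a cycle $C$ of $\pi_l$ contains a state switched in one of the iterations $k,\dots,l-1$, then $\Phi_l\le(1-\theta/n)\Phi_k$.
\end{lemma}

\begin{proof}
Let $j$ be the last of these iterations that switches a state of $C$. The actions of Player 1 on $C$ belong to $\sigma_{j+1}$. They all have $r_a(v^j)\le0$, and one has $r_a(v^j)\le-\theta\Delta_j$. The actions of Player 2 on $C$ have $r_a(v^j)\le0$, whether or not they are in use at time $j$. Since $r_a(v^l)=0$ on $C$, Proposition~\ref{prop:basic}(ii) gives
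\[
\eta\sum_{s\in C}(v^j_s-v^l_s)=-\sum_{a\in C}r_a(v^j)\ge\theta\Delta_j\ge\frac\theta n\Phi_j .
\]
Values off $C$ do not increase. Hence $\Phi_l\le(1-\theta/n)\Phi_j\le(1-\theta/n)\Phi_k$.
\end{proof}

\subsection{Improvement while cycle values are fixed}

We now cut a run into intervals in which cycles can be treated as terminal states.

\begin{defi}[{\bf Stretch}]\label{def:stretch}
An interval of indices of a run is a \emph{stretch} if, for all $k<l$ in it,
\begin{enumerate}[label=(\alph*)]
\item $v^k_z=v^l_z$ for every state $z$ on a cycle of $\pi_k$, and
\item every cycle of $\pi_l$ that contains only states of Player 1 is a cycle of $\pi_k$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lem:stretch}
There is a bound $\Lambda=O(\theta^{-1}n^3m\log^2m)$ such that, for all real costs and all $\gamma$, every $\theta$-greedy run can be partitioned into at most $\Lambda$ stretches.
\end{lemma}

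\begin{proof}
First divide the run into \emph{phases}. The first phase starts at $0$. If a phase starts at $k$, the next starts at the first $l>k$ for which the hypothesis of Lemma~\ref{lem:delay} holds. Over any $\lceil n/\theta\rceil$ completed phases, $\Phi$ falls by a factor greater than two. Now $\Phi_k$ is within a factor $n$ of $\eta\max_s(v^k_s-v^*_s)$. By Lemma~\ref{lem:scales}, its positive values have $O(nm\log^2m)$ scales. There are therefore $O(\theta^{-1}n^2m\log^2m)$ phases.

Consider a phase starting at $k_0$. For an index $k$ in it, let $U_k$ be the set of states switched in the iterations $k_0,\dots,k-1$. By the definition of a phase, all cycles of $\pi_k$ avoid $U_k$. The sets $U_k$ increase, so the phase splits into at most $n+1$ intervals on which $U_k$ is constant. We claim that these are stretches.

Let $k<l$ lie in one such interval, and let $C$ be a cycle of $\pi_k$. It avoids $U_k=U_l$, so its actions in $\mcA^1$ still belong to $\sigma_l$. Thus $r_a(v^l)\le0$ on all of $C$, and Proposition~\ref{prop:basic}(ii) gives
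\[
\eta\sum_{s\in C}v^l_s\ge\sum_{a\in C}c_a=\eta\sum_{s\in C}v^k_s .
\]
Together with $v^l\le v^k$, this proves (a). Property (b) holds because the cycles of $\pi_l$ avoid $U_l$.
\end{proof}

This already bounds the number of pivots whose reduced cost is not tiny.

\begin{thm}\label{thm:det}
Consider any TBDG with $\|c\|_\infty\le W$, any $\theta$-greedy run and any $\eps>0$. Each stretch contains at most $n^2(1+4nW/(\theta\eps))$ indices $k$ with $\Delta_k\ge\eps$. Hence the whole run contains $\tO(\theta^{-2}n^6m(1+W/\eps))$ such indices.
\end{thm}

\begin{proof}
Label each such $k$ by a pair $(s,z)$, where $s$ is switched in iteration $k$ and $z$ is on the cycle that $\pi_k$ reaches from $s$. For the indices in a stretch with a given label, $v^k_z$ is constant by Definition~\ref{def:stretch}(a). By Proposition~\ref{prop:basic}(v), the corresponding numbers $v^k_s$ lie in an interval of length $4nW$. By Lemma~\ref{lem:mono}, they are at least $\theta\eps$ apart. Summing over the $n^2$ labels proves the first claim, and Lemma~\ref{lem:stretch} gives the second.
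\end{proof}

\subsection{Approximate solutions under perturbation}

From now on the costs are $(B,\phi,W)$-perturbed. We shall replace the interval of length $4nW$ in the last proof by one whose expected length is proportional to $\eps$. We use the following elementary fact. If $\psi:\rr\to\rr$ is monotone with values in an interval of length $R$, then
\begin{equation}\label{eq:avg}
\int_\rr|\psi(x+\delta)-\psi(x)|\,dx\le\delta R\qquad(\delta>0).
\end{equation}
Indeed, for each $x\in[0,\delta)$ the increments along $x+\delta\mathbb Z$ sum to at most $R$.

\begin{lemma}\label{lem:density}
In a game, possibly stopped, let $b$ be an action with tail $u$. Fix all data except $c_b$, which has density at most $\phi$. Let $O_b$ be the event that $b$ lies on a cycle of some optimal profile. Then every measurable $\psi\ge0$ satisfies
\[
\E\bigl[\psi(\eta v^*_u)\one_{O_b}\bigr]\le n\phi\int_\rr\psi .
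\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:basic}(iv), each profile is optimal on a closed, possibly empty, interval of values of $c_b$. The function $g(c_b)=\eta v^*_u$ is continuous, nondecreasing and affine on each of these intervals. If $b$ lies on a cycle of length $\ell$ of the profile, the slope is $\eta/(1-\gamma^\ell)\ge1/n$. So $g'\ge1/n$ on $O_b$, except at finitely many points. The expectation is therefore at most $n\phi\int\psi(g(x))g'(x)\,dx\le n\phi\int\psi$.
\end{proof}

For a state $u$ and a real $g$, let $h^u(g)\in\rr^n$ be the value of the game that is stopped at $u$ with terminal value $0$ and has costs $c_a-g$. It is nonincreasing in $g$, and it does not depend on the costs of the actions with tail $u$. Fix $\eps>0$ and define the intervals
\[
I_{u,s}=\bigl[h^u_s(\eta v^*_u+2\eps),\ h^u_s(\eta v^*_u-2\eps)\bigr].
\]
Writing $u(b)$ for the tail of $b$ and $|\cdot|$ for length, put
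\[
\Omega_\eps=\sum_{b\in B}\one_{O_b}\sum_{s\in\mcS}\bigl|I_{u(b),s}\cap[-6nW,6nW]\bigr| .
\]
This random variable is determined by the game and does not refer to any run.

\begin{lemma}\label{lem:omega}
Every $\eps$-solution $v$ satisfies $v_s-v_u\in I_{u,s}$ for all states $u,s$. Moreover,
\[
\E\,\Omega_\eps\le48n^3|B|\phi W\eps .
\]
\end{lemma}

\begin{proof}
Put $x=v-v_u$, so that $x_u=0$. For each action $a=(s,t)$,
\[
r_a(v)=(c_a-\eta v_u)+\gamma x_t-x_s .
\]
Thus $x$ is an $\eps$-solution of the stopped game defining $h^u(\eta v_u)$. Shifting all costs by $\pm\eps$ and applying Proposition~\ref{prop:basic}(iv) gives
\[
h^u(\eta v_u+\eps)\le x\le h^u(\eta v_u-\eps).
\]
Since $|\eta v_u-\eta v^*_u|\le\eps$, the first claim follows.

Now fix $b\in B$ and $s$, put $u=u(b)$, and condition on all costs except $c_b$. This fixes the function $h^u_s$. Let $\hat h$ be its truncation to the range $[-6nW,6nW]$, and let $\psi(g)=\hat h(g-2\eps)-\hat h(g+2\eps)$. The $(b,s)$ term of $\Omega_\eps$ is $\psi(\eta v^*_u)\one_{O_b}$. By \eqref{eq:avg}, $\int\psi\le48nW\eps$. Apply Lemma~\ref{lem:density} and sum over the $n|B|$ terms.
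\end{proof}

Lemma~\ref{lem:omega} controls only differences of values, since a common shift can be as large as $\eps/\eta$. Within a stretch, the fixed cycle values rule out such a shift. Call a state \emph{covered} if, in some optimal profile, its play ends in a cycle that meets $B$.

\begin{lemma}\label{lem:covered}
Suppose that $\Omega_\eps<nW$. If $k<l$ lie in one stretch and $\Delta_k,\Delta_l\le\eps$, then $v^k_s-v^l_s\le\Omega_\eps$ at every covered state $s$.
\end{lemma}

\begin{proof}
Choose $b\in B$ on an optimal cycle reached from $s$, and put $u=u(b)$. Then $O_b$ holds. Because $\Omega_\eps<nW$, any interval $I_{u,t}$ that meets $[-5nW,5nW]$ is contained in $[-6nW,6nW]$, and its full length is a term of $\Omega_\eps$.

The vectors $v^*$, $v^k$ and $v^l$ are $\eps$-solutions. The interval $I_{u,s}$ contains $v^*_s-v^*_u$, which has magnitude at most $2nW$. So $|I_{u,s}|$ is a term of $\Omega_\eps$, and $|v^k_s-v^k_u|\le3nW$. Let $z$ lie on the cycle that $\pi_k$ reaches from $s$. Then $|v^k_z-v^k_u|\le5nW$, so $|I_{u,z}|$ is also a term of $\Omega_\eps$.

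By Definition~\ref{def:stretch}(a), $v^k_z=v^l_z$. If $z=s$ we are done. Otherwise,
\begin{align*}
v^k_s-v^l_s&=\bigl[(v^k_s-v^k_u)-(v^l_s-v^l_u)\bigr]-\bigl[(v^k_z-v^k_u)-(v^l_z-v^l_u)\bigr]\\
&\le|I_{u,s}|+|I_{u,z}|\le\Omega_\eps. \qedhere
\end{align*}
\end{proof}

\subsection{Smoothed polynomial complexity}

We will count iterations one scale at a time. The scales that occur are random, so we first confine them to a short deterministic list.

\begin{lemma}\label{lem:list}
Suppose that $\phi W\le m^n$. There is a deterministic set $\mcE$ of $O(n^2m\log^2m)$ scales such that, with probability at least $1-m^{-n}$, the scale of every positive $\Delta(\sigma)$ belongs to $\mcE$.
\end{lemma}

\begin{proof}
Write $f\in\mcF$ as $f(c)=f_0+\sum_{b\in B}f_bc_b$, where $f_0$ collects the fixed costs. Put $M_f=\max_{b\in B}|f_b|$, taken to be $0$ if $B=\emptyset$, and $\|f\|=\max\{|f_0|,WM_f\}$. These numbers are deterministic.

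The nonzero $\|f\|$ have $O(nm\log m)$ scales. For the numbers $|f_0|$, apply Lemma~\ref{lem:scales}(ii) with the costs in $B$ set to zero. For the numbers $W|f_b|$, apply it to $W$ times a unit vector, noting that the set $\{f_b:f\in\mcF\}$ is the same for every $b$.

Always $|f(c)|\le(m+1)\|f\|$. If $|f_0|\ge2mWM_f$, then $|f(c)|\ge\|f\|/2$. Otherwise $\|f\|\le2mWM_f$. Exposing last a cost $c_b$ with $|f_b|=M_f$ then gives
\[
\Pr\bigl[|f(c)|<\delta\|f\|\bigr]\le4m\phi W\delta .
\]
Take $\delta=1/(4m^{2n+1}|\mcF|)$. With probability at least $1-m^{-n}$, every form satisfies $\delta\|f\|\le|f(c)|\le(m+1)\|f\|$. By Lemma~\ref{lem:scales}(i), each positive $\Delta(\sigma)$ is then within a factor $2^{O(n\log m)}$ of some nonzero $\eta^{-2}\|f\|$. Let $\mcE$ consist of the scales of all numbers in these ranges.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Consider any TBDG with $(B,\phi,W)$-perturbed costs and any $\gamma\in(0,1)$. Suppose that $B$ meets every cycle or, more generally, that almost surely $B$ meets every cycle of some optimal profile. Let $T_\theta(c)$ be the largest number of iterations in any $\theta$-greedy run for the costs $c$, from any initial strategy. Then
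\[
\E\,T_\theta(c)=\tO\bigl(\theta^{-2}n^{10}m^2|B|\phi W\bigr).
\]
In particular, the bound with $\theta=1$ holds for Algorithm~\ref{alg}, even if its initial strategy and tie breaking depend on $c$.
\end{thm}

\begin{proof}
We may assume $\phi W\le m^n$, since $T_\theta<m^n$. Almost surely every state is covered. Fix a scale $\eps$, a run and a stretch. Let $q$ be the number of indices in the stretch for which $\Delta_k$ has scale $\eps$.

Suppose first that $\Omega_\eps<nW$ and $q\ge2$. Let $k$ and $l$ be the first and last of these indices. Then
\[
(q-1)\frac{\theta\eps}2\le\sum_s(v^k_s-v^l_s)\le n\Omega_\eps,
\]
where the first inequality is Lemma~\ref{lem:mono} and the second is Lemma~\ref{lem:covered}. If instead $\Omega_\eps\ge nW$, Theorem~\ref{thm:det} gives $q\le n^2(1+8nW/(\theta\eps))$. In all cases,
\[
q\le n^2\Bigl(1+\frac{8\Omega_\eps}{\theta\eps}\Bigr).
\]
The right side does not depend on the run. By Lemmas~\ref{lem:stretch}, \ref{lem:omega} and~\ref{lem:list},
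\[
\E\,T_\theta\le m^{-n}m^n+\sum_{\eps\in\mcE}\Lambda n^2\Bigl(1+\frac{8\,\E\,\Omega_\eps}{\theta\eps}\Bigr)
=O\bigl(|\mcE|\,\Lambda\,\theta^{-1}n^5|B|\phi W\bigr).
\]
Substituting the bounds on $|\mcE|$ and $\Lambda$ completes the proof.
\end{proof}

\begin{cor}
Take any TBDG with costs in $[-1,1]$, and add to each cost an independent centered Gaussian of standard deviation $\rho$. For every $\gamma\in(0,1)$, the expected length of the longest run of Algorithm~\ref{alg} is $\tO(n^{10}m^3(\rho^{-1}+\sqrt n))$.
\end{cor}

\begin{proof}
Let $W=1+\rho\sqrt{2\ln(2m^{n+1})}$. The event $\|c\|_\infty>W$ has probability at most $m^{-n}$, so it contributes at most $1$. Conditioned on its complement, the costs are $(\mcA,1/\rho,W)$-perturbed, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rem}
The dependence on $\phi W$ cannot be made polylogarithmic. The games in \cite[Section 3]{mei} have $4h+2$ states, bounded costs, $\eta=2^{-\Theta(h)}$ and a run of $2^h-1$ iterations. The estimates there show that each pivot is preferred to every other action of Player 1 by a margin of at least $2^{-O(h)}$. Changing the costs by at most $\rho$ changes each $r_a(v^\sigma)$ by at most $2\rho/\eta$. The run therefore survives uniform noise with $\phi W=2^{O(h)}$.
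\end{rem}

\section{Perturbing only the mixed components}\label{sec:scc}

Forward games need no noise at all \cite{msy}. In this section we prove one bound that covers both them and general games. We assume that
\begin{enumerate}[label=(H\arabic*)]
\item the costs are $(B,\phi,W)$-perturbed, and $B$ meets every cycle contained in a mixed SCC;
\item Algorithm~\ref{alg} starts from a fixed $\sigma_0$ and breaks ties in Step 3 by a fixed order of the actions.
\end{enumerate}
Here $\theta=1$. The new difficulty is that nearly tied cycles in one-player components may feed many different boundary values into a mixed component. We show that a short list of boundary vectors represents them all, and that this list is independent of the noise inside the component.

A set $Q$ of states is \emph{closed} if no action leaves it. The \emph{$Q$-run} is the run of Algorithm~\ref{alg} on the subgame $Q$, with the start and order inherited from (H2). Values and reduced costs in a closed set depend only on the strategy there. Hence, for closed $Q'\subseteq Q$, restricting the $Q$-run to $Q'$ and deleting repetitions gives the $Q'$-run.

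The strategies $\sigma_k$ do not depend on which optimal counter strategies are used. For the analysis, let $\tau_k$ select the first action of reduced cost zero at each state. Partition each $Q$-run into stretches as in the proof of Lemma~\ref{lem:stretch}. This partition depends only on the costs inside $Q$. In subgames we keep $n$ and $m$ as upper bounds on the size. The quantity $\Omega_\eps$ of a subgame is then a partial sum of that of the full game.

For an SCC $K$, let $D(K)$ be the closed set of states outside $K$ that are reachable from $K$.

\begin{defi}[{\bf Block}]
Cut the $Q$-run wherever it enters a new stretch, and also wherever the $D(K)$-run does so for some SCC $K\subseteq Q$. The resulting intervals are its \emph{blocks}.
\end{defi}

There are at most $(n+1)\Lambda$ blocks. For $K\subseteq Q$, each block of the $Q$-run restricts into a single block of the $D(K)$-run.

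Fix $\eps>0$ and a mixed SCC $K$ with $D(K)\ne\emptyset$. Let $B_K$ be the set of actions of $B$ with both ends in $K$. From each block of the $D(K)$-run that contains an $\eps$-solution, take the last such value vector $y$, and call it a \emph{reference} for $K$. There are at most $(n+1)\Lambda$ references, and they do not depend on the costs in $B_K$.

Let $V(y,c)\in\rr^K$ be the value of the game on $K$ stopped at $D(K)$ with terminal values $y$. Let $c^+$ be $c$ with $n\eps$ added to each cost in $B_K$. Let $Y\subseteq\rr$ be the set of points within $3nW$ of some coordinate of $y$, and put
\[
\Psi_s(y,c)=\bigl|Y\cap(-\infty,V_s(y,c)]\bigr|,\qquad
\Gamma_K=\sum_y\sum_{s\in K}\bigl(\Psi_s(y,c^+)-\Psi_s(y,c)\bigr),
\]
where $y$ ranges over the references. All terms are nonnegative. Put $\Gamma_K=0$ for the other SCCs, and
\[
X_\eps=\Omega_\eps+\sum_K\Gamma_K .
\]
Finally, let $Z_\eps$ be the following event: for some such $K$ and some reference $y$, an action $b\in B_K$ lies on a cycle of an optimal profile of the stopped game $(y,c)$, and $V_{u(b)}(y,c)$ is within $4nW+\eps/\eta$ of a coordinate of $y$.

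\begin{lemma}\label{lem:XZ}
We have $\E X_\eps=O(\Lambda n^5|B|\phi W\eps)$ and $\Pr[Z_\eps]=O(\Lambda n^3|B|\phi\,(nW\eta+\eps))$.
\end{lemma}

\begin{proof}
Fix $K$ and condition on all costs outside $B_K$. This fixes the references. Each $\Psi_s(y,\cdot)$ is nondecreasing in every cost and takes values in $[0,6n^2W]$. Pass from $c$ to $c^+$ one coordinate at a time. By independence and \eqref{eq:avg}, each step raises the expectation of $\Psi_s$ by at most $\phi\cdot n\eps\cdot6n^2W$. Summing over $B_K$, $s$, $y$ and $K$, and adding the bound of Lemma~\ref{lem:omega}, proves the first claim.

For given $y$ and $b$, the event $Z_\eps$ requires $\eta V_{u(b)}(y,c)$ to lie in a fixed set of measure at most $2n(4nW\eta+\eps)$ while $b$ is on an optimal cycle. By Lemma~\ref{lem:density}, this has probability at most $2n^2\phi(4nW\eta+\eps)$. A union bound proves the second claim.
\end{proof}

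The next lemma shows that errors add along the SCCs, rather than multiply.

\begin{lemma}\label{lem:add}
Suppose that $X_\eps<nW$ and that $Z_\eps$ does not occur. Let $Q$ be closed, and let $k<l$ lie in one block of the $Q$-run, with $\Delta_k,\Delta_l\le\eps$ in that run. Then
\[
v^k_s-v^l_s\le\Omega_\eps+\sum_{K\subseteq Q}\bigl(|K|\eps+\Gamma_K\bigr)\qquad\text{for all }s\in Q .
\]
\end{lemma}

\begin{proof}
We use induction on $|Q|$. Put $d=v^k-v^l\ge0$. Let $K$ be the SCC of $s$, let $D=D(K)$, and let $\xi$ be the claimed bound for the smaller closed set $D$. By induction, $d\le\xi$ on $D$. It suffices to show that $d_s\le\xi+|K|\eps+\Gamma_K$.

\emph{Case 1: $K\subseteq\mcS^2$.} Each action $(s',t)$ of $\tau_k$ has reduced cost zero under $v^k$ and at most zero under $v^l$. Thus $d_{s'}\le\gamma d_t$. The play of $\pi_k$ from $s$ either enters $D$, giving $d_s\le\xi$, or stays in $K$, giving $d_s=0$.

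\emph{Case 2: $K\subseteq\mcS^1$.} Each action $(s',t)$ of $\sigma_l$ has reduced cost zero under $v^l$ and at least $-\eps$ under $v^k$. Thus $d_{s'}\le\eps+\gamma d_t$. Within $|K|$ steps, the play of $\pi_l$ from $s$ reaches either $D$ or a cycle in $K$. On such a cycle $d=0$, by Definition~\ref{def:stretch}(b). Hence $d_s\le\xi+|K|\eps$.

\emph{Case 3: $K$ is mixed and $s$ is covered.} Lemma~\ref{lem:covered}, applied in the subgame $Q$, gives $d_s\le\Omega_\eps\le\xi$.

\emph{Case 4: $K$ is mixed and $s$ is not covered.} By (H1), an optimal play from $s$ leaves $K$, so $D\ne\emptyset$. Let $y$ be the reference of the block of the $D$-run that contains the restrictions of $v^k$ and $v^l$. By monotonicity and induction,
\[
y\le v^l\le v^k\le y+\xi\quad\text{on }D .
\]
Since $F(v^l)\le v^l$, Proposition~\ref{prop:basic}(iv) gives $v^l\ge V(y,c)$ on $K$.

We next bound $v^k$ from above. By (H1), deleting $B_K$ makes $K$ acyclic. For $s'\in K$, let $w_{s'}$ be $\eps$ times the largest number of states on a path from $s'$ in this acyclic graph. Put $w=0$ on $D$. Then $\eps\le w_{s'}\le|K|\eps$ on $K$, and every action $a=(s',t)$ with $s'\in K$ satisfies
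\[
c^+_a-c_a-w_t\ge\eps-w_{s'} .
\]
Let $x=v^k-w-\xi$ on $K$ and $x=y$ on $D$. For each such action,
\[
c^+_a+\gamma x_t\ge c_a+\gamma v^k_t+\eps-w_{s'}-\xi .
\]
Take the minimum or maximum at $s'$ and use $F(v^k)\ge v^k-\eps$. This shows that $x$ is at most its image under the Bellman operator of the stopped game $(y,c^+)$. Hence $x\le V(y,c^+)$ on $K$, and
\begin{equation}\label{eq:sandwich}
d_s\le\xi+|K|\eps+V_s(y,c^+)-V_s(y,c).
\end{equation}

It remains to bound the last difference by $\Gamma_K$. An optimal play from $s$ in the original game visits some $t\in D$, so $|v^*_s-v^*_t|\le2nW$. By \eqref{eq:gap}, $0\le y-v^*\le\eps/\eta$ on $D$, and therefore $0\le V(y,c)-v^*\le\eps/\eta$ on $K$. It follows that
\[
|V_s(y,c)-y_t|\le2nW+\eps/\eta .
\]
Now follow an optimal profile of the stopped game $(y,c)$ from $s$. If the play stayed in $K$, its cycle would contain an action of $B_K$, and Proposition~\ref{prop:basic}(v) would give the event $Z_\eps$. So the play reaches $D$, and $V_s(y,c)$ is within $2nW$ of a coordinate of $y$. Consequently $[V_s(y,c),V_s(y,c)+nW]\subseteq Y$. Since $\Psi_s(y,c^+)-\Psi_s(y,c)\le\Gamma_K<nW$, we conclude that
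\[
V_s(y,c^+)-V_s(y,c)=\Psi_s(y,c^+)-\Psi_s(y,c)\le\Gamma_K .
\]
With \eqref{eq:sandwich}, this completes the induction.
\end{proof}

\begin{thm}\label{thm:scc}
Under (H1) and (H2), for every $\gamma\in(0,1)$, the expected number of iterations of Algorithm~\ref{alg} is
\[
\tO\bigl(n^8m^2+n^{15}m^3|B|\phi W\bigr).
\]
\end{thm}

\begin{proof}
As before, we may assume $\phi W\le m^n$. Let $N_\eps$ count the iterations in which $\Delta_k$ has scale $\eps$. Two bounds always hold:
\begin{equation}\label{eq:two}
N_\eps\le\Lambda n^2(1+8nW/\eps),\qquad N_\eps\le2n/\eta .
\end{equation}
The first is Theorem~\ref{thm:det}. For the second, $\sum_s(v^k_s-v^*_s)\le n\eps/\eta$ at the first such iteration, and each of them lowers this sum by more than $\eps/2$.

Suppose that $Z_\eps$ does not occur. If $X_\eps<nW$, apply Lemma~\ref{lem:add} with $Q=\mcS$ to the first and last iterations of scale $\eps$ in a block. With Lemma~\ref{lem:mono}, it shows that the block has at most $1+2n(X_\eps+n\eps)/\eps$ such iterations. If $X_\eps\ge nW$, use the first bound in \eqref{eq:two}. In both cases,
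\[
N_\eps=O\bigl(\Lambda n^3+\Lambda n^2X_\eps/\eps\bigr).
\]
On $Z_\eps$ we use both bounds in \eqref{eq:two}:
\[
\E[N_\eps\one_{Z_\eps}]\le\Lambda n^2+\Pr[Z_\eps]\min\Bigl\{\frac{8\Lambda n^3W}{\eps},\frac{2n}{\eta}\Bigr\}
=O\bigl(\Lambda n^2+\Lambda^2n^6|B|\phi W\bigr).
\]
Here the term $\eps$ in Lemma~\ref{lem:XZ} is paired with the first entry of the minimum, and the term $nW\eta$ with the second. Adding the two cases and using the bound on $\E X_\eps$ gives
\[
\E N_\eps=O\bigl(\Lambda n^3+\Lambda^2n^7|B|\phi W\bigr).
\]
Now sum over the $\tO(n^2m)$ scales in Lemma~\ref{lem:list}, whose exceptional event contributes at most $1$, and substitute $\Lambda=\tO(n^3m)$.
\end{proof}

\section{Summary of contributions}\label{sec:summary}

The part of the Post--Ye analysis that concerns new cycles extends to every TBDG once the improvement from a cycle is allowed to arrive late. An exponential run of simple strategy iteration must therefore consist almost entirely of pivots with tiny reduced costs, made while cycle values stand still. For bounded costs, independent noise of bounded density on one action of each cycle makes the expected length of the longest run polynomial in $n$, $m$ and $\phi W$, for every uniform discount factor. With a fixed start and tie-breaking order, noise is needed only on the cycles inside mixed components, so forward games need none.

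The proofs use deterministic transitions, a uniform discount factor and a positive threshold $\theta$, so they do not cover Howard's rule. We do not know whether Theorem~\ref{thm:scc} remains true when $B$ meets only the mixed cycles.

\begin{thebibliography}{99}
\small
\bibitem{acl} A.~Asadi, K.~Chatterjee, and R.~Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150, 2026.
\bibitem{bv} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4):855--881, 2006.
\bibitem{cy} M.~Christ and M.~Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. In \emph{STOC}, 2023. arXiv:2212.00083.
\bibitem{comin} C.~Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
\bibitem{friedmann} O.~Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. \emph{Log. Methods Comput. Sci.}, 7, 2011.
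\bibitem{hkz} T.~D. Hansen, H.~Kaplan, and U.~Zwick. Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. In \emph{SODA}, 2014.
\bibitem{hmz} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM}, 60(1), 2013.
\bibitem{jwy} Z.~Jia, Z.~Wen, and Y.~Ye. Towards solving 2-TBSG efficiently. \emph{Optim. Methods Softw.}, 35(4):706--721, 2020.
\bibitem{ls24} B.~Loff and M.~Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. In \emph{ICALP}, 2024. arXiv:2402.03975.
\bibitem{ls26} B.~Loff and M.~Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149, 2026.
\bibitem{lxf} T.~Lu, H.~Xiao, and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
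\bibitem{mei} S.~Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games. arXiv:2610.27386, 2026.
\bibitem{msy} S.~Mei, C.~Sun, and Y.~Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568, 2026.
\bibitem{py} I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Math. Oper. Res.}, 40(4):859--868, 2015.
\bibitem{qy} X.~Qiao and T.~Yao. A common exponential lower bound for Dantzig and modified simplex in deterministic discounted games. arXiv:2611.22977, 2026.
\bibitem{radzik} T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{FOCS}, 1992.
\bibitem{shapley} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39(10):1095--1100, 1953.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3):385--463, 2004.
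\bibitem{ye} Y.~Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36(4):593--603, 2011.
\bibitem{zy} H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
\end{thebibliography}

\end{document}
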